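# The exact exponent of acceleration in nonconvex composite optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how far the proximal gradient method can be accelerated on $f+g$, where $f$ is nonconvex with Lipschitz gradient and Hessian and $g$ is known. The regularizer $g$ ranges over a family that is closed under direct sums, allows unpenalized variables, and satisfies a uniform prox-regularity condition, which is automatic in the convex case. We count the first-order queries to $f$ needed to find an $\varepsilon$-stationary point whose value exceeds the initial one by at most $\varepsilon$. The optimal dimension-free exponent is $\frac32+\frac1{2+2\alpha}$, where $\alpha\in[0,1]$ is read off from second differences of Moreau envelopes along lines. The upper bound is deterministic, and the lower bound holds for randomized methods along a sequence of accuracies. For the family generated by the Schatten penalties $\sum_i\sigma_i(X)^p$, the exponent is $2$ for $p=1$, $\frac32+\frac1{2p-2}$ for $2<p<3$, and $\frac74$ for every other $p\ge0$, including the rank.

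*Mathematics Subject Classification.* 90C26, 90C30, 90C60.

*Key words and phrases.* accelerated proximal gradient method, composite nonconvex optimization, oracle complexity, Moreau envelope, Schatten penalty.

## 1. INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x),\tag{1.1}$$

where $f$ is smooth, $g$ is proper and lower semicontinuous, and neither need be convex.

For convex problems, momentum speeds up the proximal gradient method [1]. For nonconvex problems, Li et al. [10] and Wang and Xu [18] proved convergence results for accelerated proximal gradient (APG) methods. As noted in [18], this left open whether the speed-up itself survives.

Much is now known when $g=0$. If only $\nabla f$ is Lipschitz, the $O(\varepsilon^{-2})$ queries that gradient descent uses to reach an $\varepsilon$-stationary point are optimal [4]. If $\nabla^2f$ is also Lipschitz, the optimal order is $\varepsilon^{-7/4}$; see [3, 9] for upper bounds and [20, 19] for lower bounds. Constraints can restore the $\varepsilon^{-2}$ barrier [21], although smooth inequality constraints satisfying a constraint qualification allow $\varepsilon^{-7/4}$ for a KKT residual [7]. This leaves the question of which regularizers permit acceleration, and by how much.

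We answer this question for $f$ with Lipschitz gradient and Hessian and for every *regular family* $\mathcal G$ of regularizers (Definition 2.2). Such a family is closed under direct sums, contains the zero function, and satisfies a uniform form of prox-regularity. Any collection of convex functions generates a regular family, and so do the rank and the nonconvex Schatten penalties. The generating functions need not be separable or semialgebraic. We attach to $\mathcal G$ an index $\alpha\in[0,1]$, defined through functions of one variable, and prove that the optimal exponent is

$$\theta(\alpha):=\frac32+\frac1{2+2\alpha}\tag{1.2}$$

(Theorem 3.1). In particular, the exponent $2$ can be improved if and only if $\alpha>0$.

We then show that a restarted APG method needs $O(\varepsilon^{-\theta(\nu)})$ iterations when the proximal mappings have uniformly $\nu$-Hölder derivatives away from their jumps (Theorem 3.2). Finally, we compute the index for norms, convex constraints and Schatten penalties (Theorem 3.3). The rank penalty permits the exponent $7/4$, while its convex relaxation, the nuclear norm, permits no improvement on $2$.

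The general upper bound counts queries only, since its method solves nonconvex subproblems. The lower bound uses many penalized blocks and some unpenalized variables, in a dimension that we do not estimate.

Several ingredients come from earlier work:

- The alternative between convexity and progress is from [3], and minimization over spans of gradients goes back to [13].
- The restart scheme follows [9, 12]. The exponent $\theta(\nu)$ appears in [12] for $g=0$ and a $\nu$-Hölder Hessian.
- Our hard instances adapt the chains of [5, 20] and the Gaussian conditioning of [16].

The main new step is Section 2.4. It turns an obstruction to the convexity estimate behind the upper bound into a link of a hard chain.

## 2. PRELIMINARIES

We write $\partial$ for the limiting subdifferential and $|\partial F(x)|=\operatorname{dist}(0,\partial F(x))$. Closed balls are denoted by $B(x,r)$. The direct sum of two functions is $(g\oplus g')(x,x')=g(x)+g'(x')$. We use the rules $\partial(f+g)=\nabla f+\partial g$ and $\partial(g\oplus g')=\partial g\times\partial g'$ from [15].

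Positive constants $c,C$ may depend on the family and on fixed parameters. They never depend on the member $g$, the dimension, or the accuracy.

### 2.1. Oracle Complexity

Fix $L,M,\Delta>0$. We consider (1.1) with a starting point $x^0$ under the following assumptions.

- (A1) $\nabla f$ is $L$-Lipschitz and $\nabla^2f$ is $M$-Lipschitz.
- (A2) $F(x^0)-\inf F\le\Delta$.

**Definition 2.1.** A point $x$ is an *$\varepsilon$-solution* if $|\partial F(x)|\le\varepsilon$ and $F(x)\le F(x^0)+\varepsilon$. For a family $\mathcal G$, let $\mathcal N(\varepsilon)$ be the least number of queries $x\mapsto(f(x),\nabla f(x))$ with which a randomized method finds an $\varepsilon$-solution with probability at least $1/2$, on every problem with $g\in\mathcal G$ satisfying (A1) and (A2). The method is given $g$ and $x^0$.

The condition on $F(x)$ excludes trivial answers. For the rank penalty, for instance, $0$ is a critical point whatever $f$ is.

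### 2.2. Regular Families

For a stepsize $\lambda>0$, put

$$e(z)=\inf_x\Big\{\lambda g(x)+\tfrac12\|x-z\|^2\Big\},\qquad D(x,z)=\lambda g(x)+\tfrac12\|x-z\|^2-e(z).$$

Thus $e$ is the Moreau envelope of $\lambda g$, and $\operatorname{prox}_{\lambda g}(z)$ is the zero set of $D(\cdot,z)\ge0$.

**Definition 2.2.** Let $\mathcal G$ be a family of proper lower semicontinuous functions on Euclidean spaces that is closed under direct sums and contains the zero function on $\mathbb R$. We call $\mathcal G$ *regular* if, for every sufficiently small $\lambda$, there are $\delta>0$ and sets $Z(g)$, with $Z(g\oplus g')=Z(g)\times Z(g')$, such that all $g\in\mathcal G$ satisfy:

- (R1) $\operatorname{prox}_{2\lambda g}$ has nonempty values, and $x\in\operatorname{prox}_{2\lambda g}(x+2\lambda w)$ implies $B(x+\lambda w,\delta)\subset Z(g)$.
- (R2) If $\operatorname{dist}(z,Z(g))<\delta$, there is $Pz\in\operatorname{prox}_{\lambda g}(z)$ with $D(x,z)\ge\delta\|x-Pz\|^2$ for all $x$.
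- (R3) For such $z$, the point $Pz$ is the only critical point of $D(\cdot,z)$ with value at most $\delta$.

This is a uniform version of prox-regularity [14]. The three conditions pass to direct sums with the same $\delta$, so it suffices to check them on generators. If all generators become convex after adding one fixed multiple of $\|\cdot\|^2$, the conditions hold with $Z(g)$ the whole space.

Unless $\lambda$ is displayed, we multiply $F$ by $\lambda$ and assume $\lambda=1$. The identity
$$D(Pz',z)+D(Pz,z')=\langle Pz-Pz',z-z'\rangle$$
and (R2) show that $P$ is $\frac1{2\delta}$-Lipschitz on the open $\delta$-neighborhood of $Z(g)$. On that set,

$$\nabla e(z)=z-Pz,\qquad\nabla_zD(x,z)=Pz-x.\tag{2.3}$$

**Lemma 2.1.** *Let $L\le\frac14$ and $\bar x\in\operatorname{prox}_{2g}(x-2\nabla f(x))$. Then*
$$F(\bar x)\le F(x)-\tfrac18\|\bar x-x\|^2,\qquad|\partial F(\bar x)|\le\|\bar x-x\|.$$
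*If $\|\bar x-x\|\le\delta$, then $B(x-\nabla f(x),\delta/2)\subset Z(g)$ and $\|P(x-\nabla f(x))-x\|\le C\|\bar x-x\|$.*

*Proof.* The first inequality is the descent estimate [18, Lemma 2.3]. The second holds because $w=\frac12(x-\bar x)-\nabla f(x)\in\partial g(\bar x)$. By (R1), $B(\bar x+w,\delta)\subset Z(g)$. Moreover $P(\bar x+w)=\bar x$, and $\bar x+w$ is at distance $\frac12\|\bar x-x\|$ from $x-\nabla f(x)$. The last two claims follow. $\square$

For $q\in C^2$ with $\|\nabla^2q\|\le\frac12$, put $T_qy=P(y-\nabla q(y))$. The forward-backward envelope [17] is
$$\begin{aligned}\Phi_q(y)&=\min_x\Big\{q(y)+\langle\nabla q(y),x-y\rangle+\tfrac12\|x-y\|^2+g(x)\Big\}\\&=q(y)-\tfrac12\|\nabla q(y)\|^2+e(y-\nabla q(y)).\end{aligned}$$
Whenever $y-\nabla q(y)\in Z(g)$, we have

$$\begin{gathered}(q+g)(T_qy)\le\Phi_q(y)\le(q+g)(y),\qquad y-\nabla q(y)-T_qy\in\partial g(T_qy),\\ \nabla\Phi_q(y)=(I-\nabla^2q(y))(y-T_qy).\end{gathered}\tag{2.4}$$

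### 2.3. Profiles and the Index

**Definition 2.3.** A *profile* is a function
$$\varphi(\tau)=e(z+\tau u)+\psi(\tau),\qquad|\tau|\le1,$$
where $e$ is the envelope of some $g\in\mathcal G$, the segment $[z-u,z+u]$ lies in $Z(g)$, and $\psi''$ is Lipschitz. The *mass* of this representation is $\|u\|^2+\operatorname{Lip}(\psi'')$.

We use four elementary facts.

- A sum of profiles is a profile, obtained from a direct sum, and the masses add.
- Adding a quadratic polynomial does not change the mass.
- If $|t|+|\omega|\le1$, then $\varphi(t+\omega\,\cdot)$ is a profile with at most $\omega^2$ times the mass.
- $\varphi'$ is Lipschitz, and the oscillation of $\varphi''$ is at most $C$ times the mass.

Set
$$S_\varphi(\tau)=\frac{\varphi(\tau)+\varphi(-\tau)-2\varphi(0)}{\tau^2},\qquad s_\varphi(\rho)=\inf\{S_\varphi(\tau):\rho\le\tau\le1,\ \tau>0\}.$$

**Definition 2.4.** For $0<\rho\le1$, let
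$$m(\rho)=\sup\{s_\varphi(\rho)-s_\varphi(0):\varphi\text{ is a profile of mass at most }1\},$$
and put $m(\rho)=m(1)$ for $\rho>1$. The *index* of $\mathcal G$ is
$$\alpha=\inf_\lambda\alpha_\lambda,\qquad\alpha_\lambda=\liminf_{\rho\to0}\frac{\log m(\rho)}{\log\rho},$$
where $\lambda$ runs over the small stepsizes of Definition 2.2.

Thus $m(\rho)$ measures how far the curvature at some scale below $\rho$ can lie beneath the curvature at *every* scale above $\rho$. The function $m$ is nondecreasing and bounded. The profile $|\tau|^3/6$ gives $m(\rho)\ge\rho/3$, so $\alpha_\lambda\in[0,1]$. Theorem 3.1 will show that $\alpha$ does not depend on the choice of the sets $Z(g)$.

The next estimate is a second-order relative of Glaeser's classical inequality for nonnegative functions.

**Lemma 2.2.** *Let $\varphi\ge0$ be a profile of mass at most $1$. Let $I\subset[-\frac12,\frac12]$ be an interval of length at most $\ell\le\frac12$, with $\varphi\le b$ at its endpoints. Then*
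$$\varphi''\ge-6m(2\ell)-3b/\ell^2\quad\text{a.e. on }I.$$

*Proof.* Let $b'=\max_I\varphi$, and let $\varphi''(t)$ exist at $t\in I$. The profile $\tilde\varphi(\tau)=\varphi(t+\tau/2)$ satisfies $s_{\tilde\varphi}(0)\le\varphi''(t)/4$ and $s_{\tilde\varphi}(2\ell)\ge-b'/(2\ell^2)$. Hence
$$\varphi''(t)\ge-4m(2\ell)-2b'/\ell^2.$$
Comparing $\varphi$ with its chord gives $b'\le b+\frac12\ell^2m(2\ell)+\frac14b'$. Solve for $b'$ and substitute. $\square$

### 2.4. Construction of a Link

We first move a nearly extremal profile to a point where its curvature is essentially smallest.

**Lemma 2.3.** *There are $c,\rho_0>0$ such that, for all $\rho\le\rho_0$ and $\iota>0$, some even profile $\varphi$ of mass at most $1$ satisfies $\varphi(0)=0$, $S_\varphi(0+)=0$ and*
$$S_\varphi(\tau)\ge c\,m(\rho)\min\{\tau^2/\rho^2,1\}-\iota,\qquad0<\tau\le1.$$

*Proof.* Choose $\varphi_0$ of mass at most $1$ with $\mu:=s_{\varphi_0}(\rho)-s_{\varphi_0}(0)\ge m(\rho)/2$. Put
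$$\phi(\tau)=\varphi_0(\tau)+\varphi_0(-\tau)-2\varphi_0(0)-\big(s_{\varphi_0}(\rho)-\mu/2\big)\tau^2.$$
This profile has mass at most $2$, and $|\phi''|\le C$. It satisfies $\phi(\tau)\ge\mu\tau^2/2$ for $|\tau|\ge\rho$, and $\inf\phi(\tau)/\tau^2=-\mu/2$. In particular, $\phi\ge-\mu\rho^2/2$.

Let $a=2\rho$. Every $y\in C^{1,1}$ with $y(0)=y'(0)=0$ satisfies

$$y(\tau)=\int_0^\tau a\sin\frac{\tau-t}a\,\Big(y''(t)+\frac{y(t)}{a^2}\Big)\,dt,\tag{2.5}$$

and the kernel is nonnegative for $\tau\le\pi a$. Define $A$ by $-A=\operatorname{ess\,inf}(\phi''+\phi/a^2)$. Applying (2.5) to $\phi$ on $[0,\rho]$ shows that $A\ge\mu$.

We may assume $\iota\le\mu/4$. Choose $t_0$ at which $\kappa:=-\phi''(t_0)$ exists and $-\kappa+\phi(t_0)/a^2\le-A+\iota$. With $b=\phi(t_0)+\mu\rho^2/2\ge0$, this gives
$$\kappa\ge\mu/2+b/a^2.$$
Since $\kappa\le C$, we have $\phi(t_0)\le C\rho^2$. As $\mu\ge\rho/6$, it follows that $|t_0|\le C\sqrt\rho\le\frac12$.

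For $|\tau|\le\frac12$, let $y(\tau)=\phi(t_0+\tau)+\phi(t_0-\tau)-2\phi(t_0)+\kappa\tau^2$. Then $y(\tau)=o(\tau^2)$ at $0$, and
$$y''+y/a^2\ge-2\iota+\kappa\tau^2/a^2\quad\text{a.e.}$$
For $0\le\tau\le2a$, (2.5) gives $y(\tau)\ge c\kappa\tau^4/a^2-\iota\tau^2$. For $\tau\ge2a$, we have $y(\tau)\ge\kappa\tau^2-2b\ge\kappa\tau^2/2$. Take $\varphi(\tau)=y(\tau/2)$. $\square$

For the rest of this section, fix $0<\eta<1/100$ and put $\beta=\alpha_\lambda+\eta$. To a small $r>0$ we associate

$$\gamma=r^\beta,\qquad\Lambda=r^{-3\eta},\qquad\Gamma=\Lambda^5.\tag{2.6}$$

By the definition of $\alpha_\lambda$, we have $m(2\tau)\le C\tau^{\beta-2\eta}$ on $(0,1]$. Hence, for small $r$,

$$\gamma+m(4r)\le\Lambda\gamma,\qquad m(2\tau)\le\Lambda\tau^\beta\quad(r\le\tau\le1).\tag{2.7}$$

Adding profiles from many scales produces a double well whose walls dominate $m/\Lambda$.

**Lemma 2.4.** *For arbitrarily small $r$, there is an even profile $\Theta$ of mass at most $1$ such that $\Theta(0)=0$ and*
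$$S_\Theta(r)=-\gamma,\qquad S_\Theta\ge-\Lambda\gamma,\qquad S_\Theta(\tau)\ge\max\{\gamma,\ m(2\tau)/\Lambda\}\quad(2r\le\tau\le1).$$

*Proof.* Take an arbitrarily small $\rho_1$ with $m(\rho_1)\ge\rho_1^{\beta-\eta/2}$. Let $\varphi_1,\dots,\varphi_{J-1}$ be given by Lemma 2.3 at the scales $\rho_1,2\rho_1,4\rho_1,\dots$ not exceeding $\rho_0$. Let $\varphi_J=|\tau|^3/6$, and put
$$\varphi(\tau)=\sum_{j=1}^J\varphi_j(\tau/\sqrt J).$$
Then $J=O(\log(1/\rho_1))$, the mass of $\varphi$ is at most $1$, and $S_\varphi(0+)=0$. If $\iota$ is small enough,

$$S_\varphi(\tau)\ge2c_0J^{-2}m(2\tau),\qquad\rho_1\le\tau\le1,\tag{2.8}$$

for a constant $c_0>0$. To see this, use the summand with scale in $[2\tau,4\tau)$ if $4\tau\le\rho_0$, and the cubic summand otherwise.

Put $\sigma=c_0J^{-2}m(\rho_1)$ and $\tau_k=2^{-k}\rho_1$, and let
$$a_k=\min\{s_\varphi(\tau_k),\sigma\}-\frac{8\tau_k^\beta}{1-2^{-\beta}}.$$
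For small $\rho_1$ we have $a_0>0\ge\lim a_k$. Let $k$ be the first index with $a_k<a_0$. Then $s_\varphi(\tau_k)<\sigma$, and $a_k<a_i$ gives

$$\min\{s_\varphi(\tau_i),\sigma\}-s_\varphi(\tau_k)\ge8\tau_i^\beta,\qquad0\le i<k.\tag{2.9}$$

In particular, $s_\varphi(\tau_k)=S_\varphi(r)=s_\varphi(r)$ for some $r\in[\tau_k,2\tau_k)$. Define
$$\Theta(\tau)=\varphi(\tau)-\tfrac12\big(S_\varphi(r)+\gamma\big)\tau^2.$$
Then $S_\Theta(r)=-\gamma$, and $s_\Theta(0)\ge-\gamma-m(r)\ge-\Lambda\gamma$.

For $2r\le\tau\le\rho_1$, (2.9) gives $S_\Theta(\tau)\ge8(\tau/2)^\beta-\gamma\ge\tau^\beta$, which suffices by (2.7). For $\tau\ge\rho_1$, the case $i=0$ of (2.9) gives $S_\varphi(r)+\gamma\le\sigma$. Then (2.8) yields $S_\Theta(\tau)\ge c_0J^{-2}m(2\tau)$. For small $\rho_1$, this exceeds both $\gamma$ and $m(2\tau)/\Lambda$. $\square$

The walls of $\Theta$ may contain further critical points, at which a method could stop. We remove them by summing dilations of $\Theta$, which turns positivity into monotonicity.

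**Lemma 2.5.** *For arbitrarily small $r$, there is a function $U(\xi)=e(z+\xi u)+\psi(\xi)$ on $\mathbb R$, where $e$ is the envelope of some $g\in\mathcal G$, with the following properties.*

- *(a) $\|u\|\le1$, $|\psi''|\le C$ and $\operatorname{Lip}(\psi'')\le C/\Lambda$. Also $z+\xi u\in Z(g)$ for $|\xi|\le\Lambda/4$.*
- *(b) $U(0)=U'(0)=0$ and $U\ge-\Gamma\gamma r^2$. Also $U(\xi)\ge\xi^2$ for $|\xi|\ge\Lambda/4$.*
- *(c) For some $a\in[2r/\Gamma,\Gamma r]$, we have $U'\le0$ on $[-\Lambda/4,a]$, and $U'\le-\gamma r/\Gamma$ on $[-\Lambda/4,-\Gamma r]\cup[a-r/\Gamma,a]$.*

*Proof.* Take $\Theta$ from Lemma 2.4 and write $S=S_\Theta$, so that $\Theta(\tau)=\tau^2S(\tau)/2$. The profile $\Theta+2\Lambda\gamma r^2$ is nonnegative. Apply Lemma 2.2 to it on $[0,\max\{\tau,r\}]$ and use (2.7). For $0<\tau\le\frac12$, this gives
$$\Theta''\ge-12\Lambda\big(\gamma+S(\tau)_+\big)\quad\text{a.e. on }[0,\tau].$$

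Let $n=\lceil30\Lambda\rceil$ and $\omega=1-1/n$. Choose $J$ so large that $|\Theta(\omega^J\tau)|\le\gamma\tau^2/(2n)$, and put
$$\tilde\Theta(\tau)=\sum_{j=0}^{J-1}\Theta(\omega^j\tau).$$
Since $\sum_j\omega^{2j}\le n$, this even profile has mass at most $n$, and

$$\tilde\Theta''\ge-12n\Lambda\big(\gamma+S(\tau)_+\big)\quad\text{a.e. on }[0,\tau].\tag{2.10}$$

The difference $\tilde\Theta(\tau)-\tilde\Theta(\omega\tau)$ telescopes. So the mean of $\tilde\Theta'$ over $[\omega\tau,\tau]$ is within $\gamma\tau/2$ of $n\tau S(\tau)/2$. With (2.10), we obtain

$$\tilde\Theta'(\tau)\ge\tfrac12n\tau S(\tau)-7\Lambda\tau\big(\gamma+S(\tau)_+\big).\tag{2.11}$$

Thus $\tilde\Theta'(\tau)\ge-C\Lambda^2\gamma\tau$ on $[0,\frac12]$. Moreover, $\tilde\Theta'(\tau)\ge\gamma\tau$ whenever $S(\tau)\ge\gamma$, and in particular on $[2r,\frac12]$. The mean of $\tilde\Theta'$ over $[\omega r,r]$ is at most $-\gamma r$. Consequently, the minimum $-\sigma$ of $\tilde\Theta'$ on $[0,\frac12]$ is attained at some $a_0\in(0,2r)$, and
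$$\gamma r\le\sigma\le C\Lambda^2\gamma r.$$
Also $S(a_0)<\gamma$, so (2.10) gives $\tilde\Theta(a_0)\le C\Lambda^2\gamma r^2$.

For $|\xi|\le\Lambda/4$, define
$$U(\xi)=\tilde\Theta(\xi/\Lambda-a_0)-\tilde\Theta(a_0)-\sigma\xi/\Lambda,\qquad a=\Lambda a_0.$$
Then $U(0)=U'(0)=0$, and for $\tau\ge0$,
$$\Lambda U'(a-\Lambda\tau)=-\tilde\Theta'(\tau)-\sigma.$$
The right side is nonpositive. It is at most $-\sigma/2$ if $\tau\le cr/\Lambda^2$ or $\tau\ge2r$. In particular $a_0>cr/\Lambda^2$, and (c) follows.

Next, $\tilde\Theta(\tau)\ge-2\sigma r+\gamma(\tau^2-4r^2)/2$ for $|\tau|\le\frac12$. Hence
$$U\ge-4\sigma r-2\gamma r^2-\tilde\Theta(a_0)-\sigma^2/(2\gamma)\ge-\Gamma\gamma r^2.$$

In the representation of $U$, the quantities $\|u\|^2$, $|\psi''|$ and $\operatorname{Lip}(\psi'')$ are $O(1/\Lambda)$. Extend $\psi$ to $\mathbb R$ by continuing $\psi''$ as a constant on each side. By (R2),
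$$e(z+\xi u)\ge e(z)+\xi\langle\nabla e(z),u\rangle-\xi^2\|u\|^2/(4\delta),$$
so $U(\xi)\ge-\xi^2$ on $\mathbb R$.

Finally, fix a smooth even convex function $v$ that vanishes near $0$, has bounded $v''$ and $v'''$, and satisfies $v(t)\ge2t^2$ for $|t|\ge\frac14$. Adding $\Lambda^2v(\xi/\Lambda)$ to $\psi$ gives (a) and (b), and preserves (c). $\square$

## 3. MAIN RESULTS

**Theorem 3.1.** *Let $\mathcal G$ be a regular family with index $\alpha$, and consider problems (1.1) with $g\in\mathcal G$ that satisfy (A1) and (A2).*

- *(i) For all $L,M,\Delta,\eta>0$, a deterministic method finds an $\varepsilon$-solution with $O(\varepsilon^{-\theta(\alpha)-\eta})$ queries.*
- *(ii) For every $\eta>0$ there is $L>0$ such that, for all $M,\Delta>0$, we have $\mathcal N(\varepsilon)\ge\varepsilon^{-\theta(\alpha)+\eta}$ along a sequence $\varepsilon\to0$.*

*Consequently,*
$$\sup_{L,M,\Delta}\ \limsup_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon)}{\log(1/\varepsilon)}=\frac32+\frac1{2+2\alpha}.$$

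### 3.1. The Upper Bound

Choose a small stepsize $\lambda\le1/(4L)$ and normalize it to $1$. If $\alpha=0$, iterating the step of Lemma 2.1 proves (i). Otherwise fix $0<\beta<\alpha$, so that $m(\rho)\le C\rho^\beta$. For small $r$ and a large constant $C_1$, put
$$\gamma=C_1r^\beta,\qquad b=\gamma r^2.$$

At a base point $x$, one gradient difference approximates a product with $\nabla^2f(x)$ to any desired accuracy. We orthonormalize the successive directions and use geometrically decreasing errors. In each answer, we replace the components along earlier directions by the values that symmetry dictates. The answers are then exact products with a symmetric matrix $A$ satisfying $\|A-\nabla^2f(x)\|\le b^2$.

With a constant $C_2$ fixed below, put $\mathcal B=B(x,\delta/4)$ and
$$q(y)=f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\langle A(y-x),y-x\rangle,$$
$$\Psi(y)=\Phi_q(y)+C_2\|y-x\|^3,\qquad\Psi_\gamma(y)=\Psi(y)+\gamma\|y-x\|^2.$$

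---

**Algorithm 1** (Subspace method, one epoch)

**Input:** base point $x$, and $E_0=\{0\}$.

1. Take $\bar x\in\operatorname{prox}_{2g}(x-2\nabla f(x))$. **If** $\|\bar x-x\|^2\ge b$, start a new epoch at $\bar x$.
2. **For** $k=0,1,\dots$ **do**
   - **If** $\Psi(y)<F(x)-b$ for some $y\in(x+E_k)\cap\mathcal B$, start a new epoch at $T_qy$.
   - Let $y_k$ minimize $\Psi_\gamma$ on $(x+E_k)\cap\mathcal B$, and put $G_k=\nabla\Psi_\gamma(y_k)$.
   - **If** $\|G_k\|\le\gamma r$, **return** $T_qy_k$. Otherwise put $E_{k+1}=E_k+\mathbb RG_k$.

---

By (2.4), each pass through the loop needs at most two new products with $A$.

*Proof of Theorem 3.1(i).* Suppose the loop is entered. By Lemma 2.1, (2.4) holds on $\mathcal B$, and $\|T_qy-x\|\le C(\sqrt b+\|y-x\|)$ there. Taylor's formula therefore gives a constant $C_2$, independent of $C_1$, such that for small $r$,

$$F(T_qy)\le\Psi(y)+b/2\quad(y\in\mathcal B),\qquad\Psi(x)\le F(x).\tag{3.12}$$

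So every new epoch lowers $F$ by at least $b/8$.

Whenever $y_k$ is computed, we have $\Psi(y_k)\ge F(x)-b$ and $\Psi_\gamma(y_k)\le F(x)$. Thus $\|y_k-x\|\le r$, and consequently $G_k\perp E_k$. If $\|G_k\|\le\gamma r$, then (2.4) gives $\|y_k-T_qy_k\|\le C\gamma r$ and $|\partial F(T_qy_k)|\le C\gamma r$. By (3.12), the output is an $\varepsilon$-solution for a suitable $r\asymp\varepsilon^{1/(1+\beta)}$.

It remains to bound the length of an epoch. Suppose $y_K$ is computed, with $K\ge1$. Let $j<K$ with $y_j\ne y_K$, and let $v$ be the unit vector from $y_j$ toward $y_K$. For a small constant $\omega$, independent of $C_1$, the function
$$\tau\mapsto\Psi(y_j+\omega\tau v)-F(x)+b$$
is a nonnegative profile of mass at most $1$. It is at most $b$ at the parameters of $y_j$ and $y_K$. Apply Lemma 2.2 with $\ell=2r/\omega$. On $[y_j,y_K]$, the second derivative of $\Psi$ in the direction $v$ is at least
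$$-6\omega^{-2}m(4r/\omega)-\tfrac34\gamma\ge-\gamma,$$
provided $C_1$ is large. Hence $\Psi_\gamma$ is $\gamma$-strongly convex on this segment.

Put $d_k=\Psi_\gamma(y_k)-\Psi_\gamma(y_K)\le b$. For $j\le k<K$, we obtain
$$d_k\le\langle G_k,y_k-y_K\rangle=\langle G_k,y_j-y_K\rangle,\qquad\|y_j-y_K\|^2\le2d_j/\gamma.$$
A gradient step from $y_k$ stays in $(x+E_{k+1})\cap\mathcal B$, so $d_k-d_{k+1}\ge c\|G_k\|^2$. The vectors $G_k$ are orthogonal, and Bessel's inequality gives the first of the bounds
$$\sum_{k=j}^{K-1}\frac{d_k^2}{\|G_k\|^2}\le\frac{2d_j}\gamma,\qquad\sum_{k=j}^{K-1}\|G_k\|^2\le Cd_j.$$
By the Cauchy–Schwarz inequality, $\sum_{k=j}^{K-1}d_k\le C\gamma^{-1/2}d_j$. So the nonincreasing sequence $d_k$ halves every $O(\gamma^{-1/2})$ steps. Since $d_{K-1}\ge c\gamma^2r^2=c\gamma b$, we get $K=O(\gamma^{-1/2}\log(1/\gamma))$.

There are $O(1/b)$ epochs. The total number of queries is therefore $O(\varepsilon^{-\theta(\beta)}\log(1/\varepsilon))$. Take $\beta$ close to $\alpha$. $\square$

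### 3.2. The Lower Bound

*Proof of Theorem 3.1(ii).* Choose $\lambda$ with $\alpha_\lambda$ close to $\alpha$ and normalize it to $1$. Take $r,g,z,u,\psi,U,a$ from Lemma 2.5, with the notation (2.6). Put
$$K=\lceil\gamma^{-1/2}\rceil,\qquad J=\lfloor(\Gamma^2\gamma r^2)^{-1}\rfloor,\qquad N=JK,\qquad\varepsilon=\gamma r/\Gamma^5.$$
We shall prove that $\mathcal N(\varepsilon)\ge N-K$. This suffices, because
$$N=r^{-2-3\alpha_\lambda/2+O(\eta)},\qquad\varepsilon=r^{1+\alpha_\lambda+O(\eta)},$$
and the parameter $\eta$ in (2.6) is arbitrarily small. In Steps 1 and 2, $o(1)$ refers to $r\to0$.

**Step 1: a chain.** For $\xi\in\mathbb R^N$, set $\xi_0=a$. Let $\zeta_i=K^{-1/2}\xi_i$ if $K$ divides $i$, and $\zeta_i=\xi_i$ otherwise. Define
$$Q(\xi)=\frac12\sum_{i=1}^N(\zeta_i-\zeta_{i-1})^2,\qquad\Omega(\xi)=Q(\xi)+\sum_{j=1}^JU(\xi_{jK}).$$
Then $Q(0)=o(1)$ and $\Omega\ge-1/\Gamma$. We claim that, if all $|\xi_{jK}|<\Lambda/4$ and $\|\nabla\Omega(\xi)\|\le C\varepsilon$, then

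$$\max\{|\xi_{N-K}|,|\xi_N|\}\ge r/(8\Gamma).\tag{3.13}$$

If $K$ does not divide $i$, then $\partial_i\Omega=2\zeta_i-\zeta_{i-1}-\zeta_{i+1}$. Hence the $K$ increments of $\zeta$ between consecutive multiples of $K$ differ from their mean by $O(\sqrt K\varepsilon)$. Put $t_j=\xi_{jK}/r$ and $d_j=t_j-t_{j-1}$. The bound on $\partial_{jK}\Omega$ now gives
$$d_{j+1}-d_j=K^2U'(rt_j)/r+O(\Gamma^{-5}),\qquad1\le j<J.$$
By Lemma 2.5(c), this is at most $C\Gamma^{-5}$ when $t_j\le t_0$. It is at most $-1/(2\Gamma)$ when $t_j\le-\Gamma$ or $t_j\in[t_0-1/\Gamma,t_0]$.

Suppose (3.13) fails. Let $j\le J-2$ be the last index with $t_j\ge t_0-1/(2\Gamma)$. If $t_{j+1}<t_0-1/\Gamma$, then $d_{j+1}\le-1/(2\Gamma)$. Otherwise $d_{j+1}<0$ and $d_{j+2}\le-1/(2\Gamma)$. In both cases there is $l\le J$ with $d_l\le-1/(2\Gamma)$ and $t_i<t_0$ for all $i\ge l$.

As long as the later increments stay below $-1/(4\Gamma)$, at most $9\Gamma^2$ terms lie in $[-\Gamma,t_0]$. Only these terms can raise the increment, and together they raise it by $O(\Gamma^{-3})$. By induction, $d_J\le-1/(4\Gamma)$. This contradicts the failure of (3.13).

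**Step 2: a composite problem.** Take $N$ groups of $n$ unpenalized scalar variables, and $J$ groups of $n$ blocks penalized by $g$. The total regularizer $\hat g$ belongs to $\mathcal G$. Let $z^0$ equal $0$ in the scalar variables and $z$ in each block, and put $x^0=Pz^0$.

Select one member of each group, uniformly and independently. Call the selected scalars $\xi_1,\dots,\xi_N$ and the selected blocks $x^1,\dots,x^J$. Put
$$\tilde\psi(t)=\psi(t)-\psi(0)+t\langle u,z-Pz\rangle+\tfrac12t^2\|u\|^2,$$
$$h(x)=Q(\xi)-Q(0)-\tfrac12\|\xi\|^2+\sum_{j=1}^J\big[\tilde\psi(\xi_{jK})-\xi_{jK}\langle u,x^j-Pz\rangle\big].$$
Note that $\tilde\psi(0)=\tilde\psi'(0)=0$. Obtain $\hat z$ from $z^0$ by adding $\xi_i$ in the selected scalars and $\xi_{jK}u$ in the selected blocks. Expanding squares gives

$$D(x,z^0)+h(x)=\Omega(\xi)-Q(0)+D(x,\hat z).\tag{3.14}$$

If this quantity is at most $1$, then $Q(\xi)\le2$, $D(x,\hat z)\le2$, and all $|\xi_{jK}|<\Lambda/4$. In that case $\hat z\in Z(\hat g)$, and (R2) bounds $\|x-x^0\|$ independently of $n$. So there is $R\ge\Lambda$, independent of $n$, such that both (3.14) and $D(x,z^0)$ exceed $1$ when $\|x-x^0\|\ge R$.

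Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$f_0(x)=\tfrac12\|x-z^0\|^2+\chi(\|x-x^0\|/R)\,h(x),\qquad F_0=f_0+\hat g.$$
We have $h(x^0)=0$, $\|\nabla h(x^0)\|\le1$, $\|\nabla^2h\|\le C$ and $\operatorname{Lip}(\nabla^2h)\le C/\Lambda$. Hence $\|\nabla^2f_0\|\le C$ and $\operatorname{Lip}(\nabla^2f_0)=o(1)$. Moreover,
$$F_0(x)-F_0(x^0)=(1-\chi)D(x,z^0)+\chi\,\big(D(x,z^0)+h(x)\big)\ge-o(1).$$
So (A1) and (A2) hold for a fixed $L$ and any given $M,\Delta$, once $r$ is small.

Let $x$ be a $2\varepsilon$-solution for $F_0$. Then $\|x-x^0\|<R$, all $|\xi_{jK}|<\Lambda/4$, and $D(x,\hat z)=o(1)$. By (R2), $\|x-P\hat z\|=o(1)$. Stationarity in the selected blocks gives $w^j\in\partial g(x^j)$ with
$$x^j+w^j=z+\xi_{jK}u+\varrho^j,\qquad\sum_j\|\varrho^j\|^2\le4\varepsilon^2.$$
Thus $x^j$ is a critical point of $D(\cdot,x^j+w^j)$, and its value is $o(1)$ by (2.3). By (R3), $x^j=P(z+\xi_{jK}u+\varrho^j)$. Stationarity in the selected scalars now gives $\|\nabla\Omega(\xi)\|\le C\varepsilon$. Hence $x$ satisfies (3.13).

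**Step 3: hiding the selection.** From now on $r$ is fixed and $n\to\infty$. The dimension $d$ is a fixed multiple of $n$. Let $W$ be an independent symmetric Gaussian matrix, with variance $1/d$ off the diagonal and $2/d$ on it. Then $\|W\|\le3$ with probability tending to $1$.

For a small $\iota>0$, change $h$ in two ways:

- Replace $\tilde\psi''(t)$ by $\tilde\psi''(\operatorname{sgn}(t)(|t|-\iota)_+)$, keeping $\tilde\psi(0)=\tilde\psi'(0)=0$.
- Add $\frac\iota2\langle W(x-x^0),x-x^0\rangle$.

Let $f$ be the function that results in place of $f_0$. We can choose $\iota$ independently of $n$ so that, when $\|W\|\le3$, both $|f-f_0|$ and $\|\nabla f-\nabla f_0\|$ are at most $\varepsilon$, and the bounds of Step 2 persist. Every $\varepsilon$-solution for $f+\hat g$ then lies in $B(x^0,R)$ and satisfies (3.13).

Let $\omega_i$ record the position of $\xi_i$ and, if $i=jK$, also the position of $x^j$. Let $\Pi_i$ be the orthogonal projection onto the selected scalar coordinate and, if $i=jK$, the direction $u$ in the selected block. The $\omega_i$ are independent, and for each fixed vector $v$,

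$$\mathbb E\|\Pi_iv\|^2\le\|v\|^2/n.\tag{3.15}$$

The matrix $A=\nabla^2h(x^0)$, taken before the changes, satisfies $A=\sum_{|i-i'|\le1}\Pi_iA\Pi_{i'}$. In the variable $v=x-x^0$, the changed $h$ has three parts. These are the form $\frac12\langle(A+\iota W)v,v\rangle$, a linear term in $\xi_1$, and functions of single variables $\xi_i$ that vanish for $|\xi_i|\le\iota$.

Consider a method making fewer than $N-K$ queries, and regard its output as query number $N-K$. We run it with a modified oracle, which at step $t$ omits the single-variable terms with $i>t$.

Let $q_1,q_2,\dots$ be the orthonormalized displacements of the queries from $x^0$. If a query adds no new direction, choose one by a fixed rule. Let $\Pi_t^\perp$ project onto $\{q_1,\dots,q_{t-1}\}^\perp$, and put
$$b_t=\Pi_t^\perp(A+\iota W)q_t.$$
By symmetry, the answer at step $t$ is determined by the method's random seed and $\omega_1,b_1,\dots,\omega_t,b_t$.

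Condition on the seed, all the $\omega_i$, and $b_1,\dots,b_{t-1}$. By orthogonal invariance, the compression of $W$ to the range of $\Pi_t^\perp$ is still a Gaussian matrix of the same kind (see [16]). So $b_t$ is Gaussian, with mean $\Pi_t^\perp Aq_t$ and covariance $\iota^2(\Pi_t^\perp+q_tq_t^{\mathsf T})/d$. Call the law of this process $\mathbb P$.

Define a second law $\mathbb Q$ by replacing that mean with $\Pi_t^\perp A\sum_{i<t}\Pi_iq_t$. Given the queries, the new mean involves only $\omega_1,\dots,\omega_t$. Hence, under $\mathbb Q$, the vector $q_t$ is independent of $(\omega_i)_{i\ge t}$. By (3.15),
$$Y_t=d\sum_{i\ge t}\|\Pi_iq_t\|^2$$
is bounded in $\mathbb Q$-probability as $n\to\infty$.

We claim that events with $\mathbb Q$-probability tending to $0$ also have $\mathbb P$-probability tending to $0$. We prove this by induction on $t$, for events determined by the seed, all the $\omega_i$, and $b_1,\dots,b_t$. For $t=0$ the two laws agree.

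Given such events at step $t$, let $p_n$ be their conditional $\mathbb Q$-probability before $b_t$ is drawn. By the induction hypothesis, $p_n\to0$ in $\mathbb P$-probability, and $Y_t$ is bounded in $\mathbb P$-probability. The likelihood ratio of the two conditional Gaussian laws has second moment at most $\exp(CY_t/\iota^2)$. So the conditional $\mathbb P$-probability is at most $(p_n\exp(CY_t/\iota^2))^{1/2}$, which tends to $0$ in probability. This proves the claim.

By (3.15) and the claim, with $\mathbb P$-probability tending to $1$ we have $\|\Pi_iq_t\|\le n^{-1/4}$ for all $i\ge t$. On this event, if the $t$-th query lies in $B(x^0,2R)$, then
$$|\xi_i|\le2R\sqrt N\,n^{-1/4},\qquad i\ge t.$$
For large $n$, the modified oracle therefore gives the true answers. Also, the output either lies outside $B(x^0,R)$ or violates (3.13). So the method succeeds with probability below $1/2$ on some admissible instance. $\square$

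### 3.3. An Accelerated Proximal Gradient Method

Let $0<\nu\le1$, and consider the following additional assumption.

- (A3) For every small $\lambda$, the derivative of $P$ exists and is $\nu$-Hölder on each segment in $Z(g)$, with a constant independent of $g\in\mathcal G$.

Under (A3), profiles of mass at most $1$ have uniformly $\nu$-Hölder second derivatives. Thus $m(\rho)\le C\rho^\nu$ and $\alpha\ge\nu$. The exponent $\theta(\nu)$ is then attained using only gradients and proximal steps.

---

**Algorithm 2** (Restarted APG, one epoch)

**Input:** base point $x$, stepsize $\lambda$, threshold $s$, length $K$.

1. Take $\bar x\in\operatorname{prox}_{2\lambda g}(x-2\lambda\nabla f(x))$. **If** $\|\bar x-x\|>s$, start a new epoch at $\bar x$.
2. Put $x_{-1}=x_0=x$. **For** $k=0,\dots,K-1$ **do**
   - $y_k=2x_k-x_{k-1}$.
   - $x_{k+1}=\operatorname{prox}_{\lambda g}(y_k-\lambda\nabla f(y_k))$.
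   - **If** $\|x_{k+1}-x_k\|>s$, start a new epoch at $x_{k+1}$.
3. Put $\bar y=\frac1K\sum_{k<K}y_k$ and **return** $\operatorname{prox}_{\lambda g}(\bar y-\lambda\nabla f(\bar y))$.

---

**Theorem 3.2.** *Let $\mathcal G$ be regular, assume (A1)–(A3), and fix a sufficiently small $\lambda\le1/(4L)$. Take $K=\lceil\varepsilon^{-\nu/(2+2\nu)}\rceil$ and $s=c_1\varepsilon K$, where $c_1$ is a small constant. For small $\varepsilon$, Algorithm 2 returns an $\varepsilon$-solution after $O(\varepsilon^{-\theta(\nu)})$ gradient and proximal evaluations.*

*Proof.* Normalize $\lambda=1$ and put $r=Ks$. Then $r^{2+\nu}\le Cc_1^\nu s^2$. A restart in line 1 lowers $F$ by at least $s^2/8$.

Otherwise Lemma 2.1 applies, and all the points $y_k$ lie in $B(x,r)$. On this ball, the residual $R(y)=y-T_fy$ is $O(r)$, and by (A3) it differs from an affine map by $O(r^{1+\nu})$. Let $H=I-\nabla^2f(x)$ and $\langle v,w\rangle_H=\langle Hv,w\rangle$. By (2.4) and Taylor's formula,
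$$\nabla\Phi_f(y)=HR(y)+O(r^2),\qquad F(T_fy)=\Phi_f(y)-\tfrac12\|R(y)\|_H^2+O(r^3).$$

Put $v_k=x_k-x_{k-1}$. Then $R(y_k)=v_k-v_{k+1}$ and $y_{k+1}-y_k=2v_{k+1}-v_k$. The trapezoidal rule gives
$$\Phi_f(y_{k+1})-\Phi_f(y_k)=\tfrac12\langle v_k-v_{k+2},\,2v_{k+1}-v_k\rangle_H+O(r^{1+\nu}s).$$
Define
$$\mathcal E_k=\Phi_f(y_k)-\tfrac12\|v_k-v_{k+1}\|_H^2+\tfrac14\big(\|v_k\|_H^2+\|v_{k+1}\|_H^2\big).$$
Expanding squares yields
$$\mathcal E_{k+1}-\mathcal E_k=-\tfrac14\|v_k-v_{k+2}\|_H^2+O(r^{1+\nu}s).$$
Since $v_0=0$, we have $\mathcal E_0\le F(x)$. Therefore
$$F(x_{k+1})\le F(x)-\tfrac14\|v_{k+1}\|_H^2+Cr^{2+\nu}.$$
For small $c_1$, a restart in line 2 also lowers $F$ by at least $s^2/8$. The total cost is thus $O(K/s^2)=O(\varepsilon^{-\theta(\nu)})$.

In line 3, we have $R(\bar y)=-v_K/K+O(r^{1+\nu})=O(c_1\varepsilon)$. By (2.4), $|\partial F(T_f\bar y)|\le2\|R(\bar y)\|\le\varepsilon$. Also $F(T_f\bar y)\le\Phi_f(\bar y)\le F(x)+Cr^2\le F(x^0)+\varepsilon$. $\square$

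### 3.4. Norms, Constraints and Schatten Penalties

For $p\ge0$, let $\mathcal S_p$ be the family generated under direct sums by the zero function and the penalties $X\mapsto\sum_i\sigma_i(X)^p$. Here $X$ ranges over real matrices of all sizes, with the Frobenius norm, and $p=0$ means the rank. This family includes the $\ell_p$ and group $\ell_p$ penalties.

**Theorem 3.3.**

*(i) Suppose a regular family contains the indicator or the support function of a nonempty closed convex set that is not affine. Then its index is $0$. This applies to every regular family containing a norm.*

*(ii) Each $\mathcal S_p$ is regular, with the following index and optimal exponent.*

| $p$ | index | exponent |
|---|---|---|
| $p=1$ | $0$ | $2$ |
| $2<p<3$ | $p-2$ | $\frac32+\frac1{2p-2}$ |
| all other $p\ge0$ | $1$ | $\frac74$ |

*Algorithm 2 attains this exponent whenever $p\ne1$ and $p\notin(\frac32,2)$.*

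*Proof.* (i) For convex $g$, (R1) forces $Z(g)$ to be the whole space. Up to a quadratic term, $e=\pm\frac12\operatorname{dist}^2(\cdot,\mathcal C)$ for a closed convex set $\mathcal C\subset\mathbb R^d$ that is not affine. At a relative boundary point $\bar z$ of $\mathcal C$, the tangent cone $\mathcal T$ is not a subspace. So $k=\pm\frac12\operatorname{dist}^2(\cdot,\mathcal T)$ is $C^{1,1}$ and homogeneous of degree two, but not quadratic.

Average over $y$ in the unit ball and $u$ in the unit sphere. By the divergence theorem, $\langle\nabla^2k(y)u,u\rangle$ and $k(u)+k(-u)$ have the same average. They are not almost everywhere equal, so the first is smaller for some $y,u$. These two numbers are the limits of $S_{k(y+\cdot\,u)}(\tau)$ as $\tau\to0$ and $\tau\to\infty$.

Given $\rho$, we can therefore rescale $y$ so that $S_{k(y+\cdot\,u)}$ on $[\rho,1]$ exceeds its value at a smaller scale by a constant $c>0$ independent of $\rho$. The profiles $n\,e(\bar z+(y+\tau u)/\sqrt n)$ have mass $1$. After quadratic polynomials are subtracted, they converge uniformly to $k(y+\tau u)$. Thus $m(\rho)\ge c$, and $\alpha=0$.

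(ii) The case $p=1$ follows from (i). Let $\pi$ and $\bar e$ be the proximal mapping and the envelope of $\lambda|t|^p$. By von Neumann's trace inequality, $P$ applies $\pi$ to the singular values. In terms of $\hat X=\left(\begin{smallmatrix}0&X\\X^{\mathsf T}&0\end{smallmatrix}\right)$,
$$\widehat{PX}=\pi(\hat X),\qquad e(X)=\tfrac12\operatorname{tr}\bar e(\hat X).$$

We first note a transfer principle. For a scalar function $\phi$, the divided-difference formulas [2] bound the first two derivatives of $Y\mapsto\phi(Y)$, in the Frobenius norm, by $\|\phi'\|_\infty$ and $\|\phi''\|_\infty$. Split $\phi$ into its mollification at scale $\|Y-Y'\|$ and a remainder. It follows that if $\phi'$ is $\nu$-Hölder, so is the matrix derivative, with a constant independent of the size.

*The case $0\le p<1$.* The map $\pi$ vanishes on an interval $(-t_*,t_*)$ and jumps at $\pm t_*$. Beyond these points it is smooth, with $\pi(y)-y$, $\pi'$ and $\pi''$ bounded (see [11]). Let $Z(g)$ consist of the matrices whose singular values are at distance at least $2\delta_1$ from $t_*$, for a small $\delta_1$. We take $\delta$ much smaller than $\delta_1$.

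A matrix and any limiting subgradient at it are diagonal in common singular bases, with scalar subgradients on the diagonal [8]. This reduces (R1) and (R3) to the scalar case. For (R2), the function $D(\cdot,z)-\delta\|\cdot-Pz\|^2$ is again a proximal objective, centered at a matrix diagonal in the singular bases of $z$. So (R2) reduces to the scalar case as well. The scalar statements are checked as follows.

- For (R1), let $x\in\operatorname{prox}_{2\lambda g}(x+2\lambda w)$ and $t\in\operatorname{prox}_{\lambda g}(y)$. Adding the two optimality inequalities gives $|t-x|\le4|y-x-\lambda w|$. Taking $y=\pm t_*$ shows that $x+\lambda w$ is at least one eighth of the jump size away from $\pm t_*$.
- For (R2), the Lipschitz bound for $\pi$ near $y$ gives $D(t,y)\ge c\min\{|t-\pi(y)|^2,|t-\pi(y)|\}$. For large $|t-y|$, use $D(t,y)\ge\frac12(t-y)^2-\lambda|t-y|^p$.
- For (R3) with $p>0$, there are at most two nonzero critical points. The outer one is bounded away from $0$, and the inner one has value at least as large as those at $0$ and at the outer one. So (R2) gives the required gap. For $p=0$, the possible critical values of $\lambda g+\frac12(\cdot-y)^2$ are $y^2/2$ and $\lambda$, which are separated when $|y|$ stays away from $t_*$.

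Near $Z(g)$, we may replace $\pi$ by a smooth function with bounded second derivative. Hence (A3) holds with $\nu=1$.

*The case $p>1$.* Regularity follows from convexity, and $p=2$ is immediate. Otherwise, invert $y=t+\lambda pt^{p-1}$ for $t>0$. Near $0$ this gives $\pi'(y)=G(|y|^\nu)$ with $G$ analytic, where
$$\nu=\frac{2-p}{p-1},\quad G'(0)>0\quad\text{if }p<2;\qquad\nu=p-2,\quad G'(0)<0\quad\text{if }p>2.$$
Away from $0$, $\pi''$ is bounded. So (A3) holds with exponent $\min\{\nu,1\}$. This settles $1<p\le\frac32$ and $p\ge3$.

For $2<p<3$, we have $\bar e''(0)=0$ and $\bar e''(y)\ge c|y|^\nu$ on $[-1,1]$. The profile $\bar e$ gives $m(\rho)\ge c\rho^\nu$, so $\alpha=p-2$.

*The remaining range $\frac32<p<2$.* Here $\nu<1$, but we show that the index is still $1$. We use Heinävaara's theorem [6]. It states that, for Hermitian matrices $Y,V$, there is a positive measure $\mu$ on $\mathbb R^2$ such that
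$$\operatorname{tr}(\mathcal H\phi)(sY+\tau V)=\int\phi(sy+\tau v)\,d\mu(y,v),\qquad(\mathcal H\phi)(x)=\int_0^1\phi(xt)\frac{1-t}t\,dt,$$
for all $s,\tau\in\mathbb R$ and all measurable $\phi$ with $\phi(t)/t$ locally integrable. Taking $s=0$ shows that $\int v^2d\mu=\frac16\operatorname{tr}V^2$ and that $|v|\le\|V\|_{\rm op}$ almost everywhere.

Let $\phi(y)=y^2\bar e''(y)+2y\bar e'(y)$. Integration by parts gives $\mathcal H\phi=\bar e$. Thus every profile of mass at most $1$ has the form

$$\varphi(\tau)=\int\phi(y+\tau v)\,d\mu+\psi(\tau),\qquad\int v^2d\mu\le1,\quad|v|\le1.\tag{3.16}$$

The function $k=\phi''$ is analytic in $|y|^\nu$ near $0$, analytic in $|y|^{p-2}$ near infinity, and smooth in between. So $k$ is bounded, and $k''$ is bounded away from $0$. For some $c_0>0$ and $\nu'\in(\nu,1)$, we have on $0<|y|\le3$
$$k(y)=k(0)-c_0|y|^\nu+k_1(y),\qquad|k_1^{(i)}(y)|\le C|y|^{\nu'-i}\quad(i=0,1,2).$$

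Write $\Delta_\tau k(y)=k(y+\tau)+k(y-\tau)-2k(y)$. We first show that

$$\int_a^\infty\big(|y+\tau|^\nu+|y-\tau|^\nu-2|y|^\nu\big)\frac{d\tau}{\tau^2}\ge c(|y|+a)^{\nu-1}.\tag{3.17}$$

By homogeneity and compactness, it suffices to prove positivity for all $a\ge0$ with $|y|+a>0$. This is clear for $y=0$. For $y=1$, the bracket exceeds $\nu\log|1-\tau^2|$. The function $\tau^{-2}\log|1-\tau^2|$ has integral zero on $(0,\infty)$ and changes sign once, from negative to positive. Its tail integrals are therefore nonnegative, which proves (3.17).

For $|y|\le2$ and $\tau\le1$, we have $|\Delta_\tau k_1(y)|\le C\tau^2(|y|+\tau)^{\nu'-2}$. With (3.17), this gives
$$\int_a^1\Delta_\tau k(y)\frac{d\tau}{\tau^2}\le-c(|y|+a)^{\nu-1}+C(|y|+a)^{\nu'-1}+C\le C,\qquad0<a\le1.$$
For $|y|>2$, the final bound holds because $k''$ is bounded away from $0$. A change of variables and the boundedness of $k$ now yield
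$$\int_\rho^1\Delta_{v\tau}k(y)\frac{d\tau}{\tau^2}\le C,\qquad y\in\mathbb R,\quad|v|\le1.$$

By (3.16),
$$S_\varphi(\tau)-S_\varphi(0+)=\int v^2\int_0^1(1-t)\,\Delta_{tv\tau}k(y)\,dt\,d\mu+O(\tau).$$
Integrate against $\tau^{-2}d\tau$ on $[\rho,1]$. For small $\rho$, we obtain $s_\varphi(\rho)-S_\varphi(0+)\le C\rho\log(1/\rho)$. Applied to the profiles of Lemma 2.3, this gives $m(\rho)\le C\rho\log(1/\rho)$. Hence $\alpha=1$. $\square$
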